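\documentclass[11pt]{article}
\usepackage{natbib,amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\mb}{\mathbf}
\newcommand{\bb}{\boldsymbol\beta}
\newcommand{\be}{\boldsymbol\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{Accuracy of the group-bound: a short proof with corrected constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Meinshausen's group-bound is a lower confidence bound for the $\ell_1$-norm of a group of regression coefficients. His main theorem bounds its error, simultaneously over groups, under the group effect compatibility condition. We give a short, self-contained proof. One inequality, valid for every coefficient vector, replaces the original argument by contradiction. One integral of the $\chi^2$ survival function replaces a delicate comparison of $\chi^2$ quantiles and yields exactly the stated constant. The bound is obtained as stated for Gaussian errors whenever the projected dimension $s$ is at least $2$, and for errors dominated by a Gaussian whenever $s\ge10$. For smaller $s$ we obtain it with a larger explicit constant. Examples show that the original constant is false for $s=1$ and, with dominated errors, for $s=2$.
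\end{abstract}

\section{Introduction}

Strongly correlated predictors are common in high-dimensional regression. The data may then show clearly that a group of variables matters while saying little about any one member. The \emph{group-bound} of \citet{M} was designed for this situation; see \citet{DBMM} for a review and a comparison with other methods.

Throughout, $\mb Y=\mb X\bb^*+\be$, with a fixed design $\mb X\in\mathbb R^{n\times p}$ and mean-zero noise $\be$. The target $\bb^*$ is a solution of $\mb X\bb=\E(\mb Y)$ with least $\ell_1$-norm, and $S_0$ is its support. We write $q_{1-t}(V)=\min\{x:\PP(V>x)\le t\}$ for the quantiles of a random variable $V$, and $g$ for a standard Gaussian variable.

Coverage of the group-bound is immediate from its construction. The substantial result of \citet{M} is his Theorem~2 on accuracy (we refer to the arXiv version), and we know of no proof other than the original. That proof bounds the vertices of a polytope in two lemmas, assumes that some group has too large an error, derives two claims about the error vector from this assumption, and reaches a contradiction. Its probabilistic part uses without proof that the quantiles of $\chi^2_s/s$ at tail levels below $0.2$ are largest for $s=1$, a case of a theorem of \citet{SB}. Followed through, it gives the constant $40$; the stated $20$ comes from dropping a factor of two at the end of his Lemma~1. The extension to non-Gaussian errors is asserted without proof.

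The argument given here differs in three ways.
\begin{enumerate}
\item[(a)] The compatibility condition is turned into a single inequality, (\ref{key}) below, for all $\bb\in\mathbb R^p$. There is no threshold to choose and no need to show that the error vector lies in a cone.
\item[(b)] For Gaussian errors we use only the mean of $\chi^2_s$ and the monotonicity of its hazard rate. The quantile comparison and the Gaussian tail estimate both disappear, and the constant comes out as $(1+3)^2/(1-0.2)=20$.
\item[(c)] The noise enters only through one quantile, so non-Gaussian errors need just one more lemma, which we prove in full.
\end{enumerate}
The elementary norm estimates behind (a), and the bound on the $\ell_1$-norm at a vertex, are taken from \citet{M}. Inequalities valid for all vectors, like (\ref{key}), are familiar from work on nullspace conditions \citep{JN,FR}. The bound in (b) is classical in reliability theory \citep{BM}, and (c) uses Gaussian linearisation as in \citet{HKZ}. We prove everything that we use from these sources.

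Section~\ref{sec:ci} recalls the construction and Section~\ref{sec:acc} states the theorem. Section~\ref{sec:ex} shows why the original statement needs a correction for small $s$. A short discussion follows in Section~\ref{sec:disc}, and the proof is in the Appendix.

\section{Confidence bounds for groups}\label{sec:ci}

\subsection{Projection and vertices}
The data are reduced to dimension $s\le n$ by a fixed matrix $\mb A\in\mathbb R^{s\times n}$ with $\mb A\mb A^T=\mb I_s/n$, and we put $\mb Z=\mb A\mb X$. (\citet{M} calls $\mb A$ orthonormal but computes with projected errors of variance $\sigma^2/n$, which is this scaling. Rescaling $\mb A$ does not change the estimator.) Let $\mb e_1,\ldots,\mb e_{2m}\in\mathbb R^s$ consist of $m$ uniformly distributed unit vectors, independent of each other and of the data, together with their negatives. Define
\[
\mu=3\,q_{1-\alpha}(\|\mb A\be\|_2),\qquad
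\mb y_k=\mb A\mb Y+\mu\,\mb e_k,\qquad
l_k=\min\{\|\mb b\|_1:\mb Z\mb b=\mb y_k\},
\]
where $\alpha\in(0,1)$. This radius $\mu$, with the default factor $3$, is the one used in the original proof. We use the conventions $\min\emptyset=\inf\emptyset=\infty$ and $0\cdot\infty=0$.

\subsection{The estimator and its coverage}
Call $\bb$ \emph{feasible} if, for some weights $w_k\ge0$ with sum one,
\begin{equation}\label{feas}
\mb Z\bb=\sum_k w_k\mb y_k\qquad\mbox{and}\qquad\|\bb\|_1\le\sum_k w_kl_k .
\end{equation}
The group-bound of $G\subseteq\{1,\ldots,p\}$ is $T_G=\inf\{\|\bb_G\|_1:\bb\mbox{ feasible}\}$. For completeness we recall Meinshausen's coverage result and its proof; it is not needed later.

\begin{theorem}
Suppose that $\bb^*$ has least $\ell_1$-norm among the solutions of $\mb Z\mb b=\mb Z\bb^*$, as is automatic for $s=n$. If $-\mb A\be$ lies in the convex hull of the $\mu\mb e_k$ with probability at least $1-\alpha$, then with at least this probability $T_G\le\|\bb^*_G\|_1$ for all $G$.
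\end{theorem}
\emph{Proof:} On the event in question, $\mb Z\bb^*=\sum_kw_k\mb y_k$ for some weights. The map $\mb y\mapsto\min\{\|\mb b\|_1:\mb Z\mb b=\mb y\}$ is convex, so $\|\bb^*\|_1\le\sum_kw_kl_k$ and $\bb^*$ is feasible. \hfill$\square$

\section{Estimation accuracy}\label{sec:acc}

\subsection{Group effect compatibility}
For a group $G$ and $\mb h\in\mathbb R^p$, let
\[
\nu_G(\mb h)=\sum_{j\in G\cap S_0}\mbox{sign}(\beta^*_j)\,h_j-\|\mb h_{G\setminus S_0}\|_1,
\qquad
B_G(\mb h)=\|\mb h_{S_0}\|_1-\|\mb h_{G\setminus S_0}\|_1 .
\]
The first expression is the minimum of $\sum_{j\in G}\varsigma_jh_j$ over the subgradients $\boldsymbol\varsigma$ of the $\ell_1$-norm at $\bb^*$, which is how $\nu_G$ was originally defined.

\begin{definition}[Meinshausen]\label{def}
The group effect compatibility constant of $G$ for the design $\mb Z$ is given by
\[
\phi^2_{gcc}(L,G)=\inf\big\{|S_0|\,\|\mb Z\mb h\|_2^2:\ \|\mb h_{(G\cup S_0)^c}\|_1\le L\,B_G(\mb h),\ \ \nu_G(\mb h)\ge1\big\}.
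\]
\end{definition}

\subsection{Assumptions}
Let $\mathcal G$ be any collection of groups. The design assumptions are those of \citet{M}.
\begin{enumerate}
\item[(A~I)] For some set $S$ of $s$ columns, the smallest singular value of $\mb Z_S$ is at least $\varphi_1>0$.
\item[(A~II)] For some $\varphi_2>0$, every $G\in\mathcal G$ has $\phi^2_{gcc}(2,G)\ge\varphi_2^2$.
\end{enumerate}

\subsection{The accuracy bound}

\begin{theorem}\label{main}
Assume (A~I) and (A~II). Let the errors be independent with mean zero, let $\sigma>0$, and suppose that either
\begin{enumerate}
\item[(i)] $\varepsilon_i\sim\mathcal N(0,\sigma^2)$ for all $i$, in which case put $\bar s=\max\{s,2\}$; or
\item[(ii)] $\PP(|\varepsilon_i|>x)\le\PP(\sigma|g|>x)$ for all $i$ and $x$, in which case put $\bar s=\max\{s,10\}$.
\end{enumerate}
Then for every $\gamma\in(0,0.2)$, with probability at least $1-\gamma$,
\[
\forall G\in\mathcal G:\quad T_G\ge\|\bb^*_G\|_1-\frac{M\sigma}{\sqrt n},
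\qquad
M^2=20\,\bar s\,\log\Big(\frac1{\min\{\alpha,\gamma\}}\Big)\max\Big\{\frac s{\varphi_1^2},\frac{|S_0|}{\varphi_2^2}\Big\}.
\]
\end{theorem}

The proof, given in the Appendix, rests on the following consequence of (A~II): for all $G\in\mathcal G$ and all $\bb\in\mathbb R^p$,
\begin{equation}\label{key}
\|\bb^*_G\|_1-\|\bb_G\|_1\;\le\;\max\Big\{\frac{\sqrt{|S_0|}}{\varphi_2}\,\|\mb Z(\bb^*-\bb)\|_2,\ \ \|\bb\|_1-\|\bb^*\|_1\Big\}.
\end{equation}
In words, weight removed from the group has to be paid for in fit or in total $\ell_1$-norm. These are the two quantities that (\ref{feas}) constrains.

The original statement has $s$ in place of $\bar s$. The two compare as follows.
\begin{itemize}
\item[(a)] For Gaussian errors they are identical except at $s=1$. There the original is false, and Theorem~\ref{main} has the constant $40$ that the original argument supports.
\item[(b)] For dominated errors they are identical for $s\ge10$, which includes the default $s=10$ of the method. The original is false for $s\le2$. For $3\le s\le9$ our $M$ exceeds the stated one by the factor $\sqrt{10/s}<2$, and we neither prove nor refute the smaller value.
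\end{itemize}

\section{Numerical counterexamples}\label{sec:ex}

This section is not used in the proof. Take $\sigma=1$, $p=s$ and $\mb X=n\mb A^T$, so that $\mb Z=\mb I_s$. Let $G=\{1,\ldots,s\}$ and $\bb^*=b\mb 1$ with $b>0$. The assumptions hold with $\varphi_1=\varphi_2=1$, and every $\mb y_k$ is feasible. With probability tending to one as $b\to\infty$, all $\mb y_k$ have positive entries, and then
\begin{equation}\label{low}
\|\bb_G^*\|_1-T_G\;\ge\;-\mb 1^T\mb A\be+\mu\max_k(-\mb 1^T\mb e_k).
\end{equation}

\subsection{Gaussian errors, $s=1$}
Let $\alpha=\gamma=0.01$. The right side of (\ref{low}) is distributed as $(g+7.727\ldots)/\sqrt n$, while the original value of $M$ is $\sqrt{20\log100}=9.597\ldots$. For large $b$ the original bound therefore fails with probability above $0.03$, more than three times $\gamma$.

\subsection{Dominated errors, $s=2$}
Let $c=\sqrt{2\log2}$ and $\xi=|g|\,\mbox{sign}(|g|-c)$. Then $|\xi|=|g|$ almost surely, $\E\xi=0$ and, with $\Phi$ the distribution function of $g$,
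\[
\log\E e^{\xi}=\tfrac12+\log\big(2\{\Phi(1-c)+\Phi(1+c)-\Phi(1)\}\big)=0.637\ldots>\tfrac58=\sup_x\big(x-\tfrac25x^2\big).
\]
The left side equals $\sup_{x>0}(x-I(x))$, where $I$ is the Cram\'er rate function of $\xi$. Hence $I(x)<a<\frac25x^2$ for some $x,a>0$.

Let the $-\varepsilon_i$ be independent copies of $\xi$, with average $\bar\xi$. Choose $\mb A$ so that $-\mb 1^T\mb A\be=\sqrt2\,\bar\xi$, and let $\alpha=\gamma=e^{-an}$. By Cram\'er's theorem, $n^{-1}\log\PP(\bar\xi\ge x)\to-I(x)$, so we can fix $n$ with $\gamma<0.2$ and $\PP(\bar\xi\ge x)>2\gamma$. Since $\|\mb A\be\|_2\ge\bar\xi$, this forces $\mu\ge3x$. On the event $\bar\xi\ge x$, the limit of the right side of (\ref{low}) as $m\to\infty$ is at least $4\sqrt2\,x$. The original bound allows only $\sqrt{80a}<4\sqrt2\,x$, so it fails with probability above $\gamma$ for large $m$ and $b$.

\section{Discussion}\label{sec:disc}

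The accuracy of the group-bound reduces to inequality (\ref{key}) and one quantile of the noise. The resulting estimate, (\ref{det}) below, holds for every realisation of the errors and every choice of radius and unit vectors $\mb e_k$. Other error distributions therefore require only a new quantile bound.

Because (\ref{key}) also covers vectors that are not feasible, it gives a little more. Let $\Delta=\sqrt s\,(\|\mb A\be\|_2+\mu)/\varphi_1$. As in the proof below, a feasible $\bb$ has $\|\bb\|_1\le\|\bb^*\|_1+\Delta$, and (A~I) supplies $\mb v$ with $\mb Z(\bb+\mb v)=\mb Z\bb^*$ and $\|\mb v\|_1\le\Delta$. Applying (\ref{key}) to $\bb+\mb v$ gives $T_G\ge\|\bb^*_G\|_1-3\Delta$. Up to a factor $3$, it thus matters only that $\varphi_2$ is positive. This correction step is the quotient-property argument of \citet{W}.

\section{Appendix}

\subsection{Lemmas on the noise}
Put $W=n\|\mb A\be\|_2^2/\sigma^2$. The only probabilistic fact we need is
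\begin{equation}\label{quant}
q_{1-t}(W)\le\tfrac54\,\bar s\,\log(1/t)\qquad\mbox{for }0<t\le0.2 .
\end{equation}

\begin{lemma}
Inequality (\ref{quant}) holds in case (i).
\end{lemma}
\emph{Proof:} Here $W\sim\chi^2_s$. As $\chi_1^2$ is stochastically smaller than $\chi^2_2$, we may assume $s\ge2$. Let $f$ be the density of $W$ and $\bar F(x)=\PP(W>x)$. The ratio
\[
\bar F(x)/f(x)=\int_0^\infty(1+v/x)^{s/2-1}e^{-v/2}\,dv
\]
is non-increasing in $x$, so $\log\bar F$ is concave. With $q=q_{1-t}(W)$, it follows that $\bar F(x)\ge t^{x/q}$ on $[0,q]$. Therefore
\[
s=\E W\ge\int_0^qt^{x/q}\,dx=\frac{(1-t)\,q}{\log(1/t)}\ge\frac{4q}{5\log(1/t)}.\tag*{$\square$}
\]

The second lemma supplies the non-Gaussian case, for which the original gives no argument. It can be skipped for Gaussian errors.

\begin{lemma}
Inequality (\ref{quant}) holds in case (ii).
\end{lemma}
\emph{Proof:} Take $\sigma=1$ and put $u=\log(1/t)\ge\log5$. Each $\varepsilon_i$ can be coupled with $g$ so that $|\varepsilon_i|\le|g|$.

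Suppose first that $u\le4$. We have $\E\varepsilon_i^2\le1$ and
$\mbox{Var}(\varepsilon_i^2)\le\E(\varepsilon_i^2-\frac12)^2\le\frac14+\E(g^2-\frac12)^2=\frac52$.
Also $W=\be^T\mb P\be$, where $\mb P=n\mb A^T\mb A$ is an orthogonal projection of rank $s$. Hence $\E W\le s$ and
\[
\mbox{Var}(W)=\sum_iP_{ii}^2\,\mbox{Var}(\varepsilon_i^2)+2\sum_{i\ne j}P_{ij}^2\,\E\varepsilon_i^2\,\E\varepsilon_j^2\le\tfrac52s\le\tfrac14\bar s^2 .
\]
Cantelli's inequality, $\PP(W\ge\E W+a)\le\mbox{Var}(W)/(\mbox{Var}(W)+a^2)$ for $a>0$, gives
\[ q_{1-t}(W)/\bar s\le1+\tfrac12\sqrt{e^u-1}. \]
The right side is convex on $[\log5,4]$. At the endpoints it equals $2<\frac54\log5$ and $4.66\ldots<5$, so it is below $\frac54u$ throughout.

Now suppose that $u\ge4$. For $k\ge1$, the arithmetic-geometric mean inequality gives
\[
\frac{|x|^{2k+1}}{(2k+1)!}\le\frac12\,\frac{x^{2k}}{(2k)!}+\frac34\,\frac{x^{2k+2}}{(2k+2)!}.
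\]
Inserting this in the exponential series yields $e^x\le x+\cosh(x\sqrt{3/2})$. Thus $\E e^{\lambda\varepsilon_i}\le\E\cosh(\lambda g\sqrt{3/2})=e^{3\lambda^2/4}$ for all real $\lambda$. With an independent $\mb z\sim\mathcal N(\mb 0,\mb I_s)$,
\[
\E e^{W/4}=\E\exp\big(\sqrt{n/2}\;\mb z^T\mb A\be\big)\le\E\exp\big(\tfrac38\|\mb z\|_2^2\big)=2^s .
\]
By Markov's inequality, $q_{1-t}(W)\le4u+4s\log2\le(0.4+\log2)\,\bar su<\frac54\bar su$. \hfill$\square$

\subsection{Proof of Theorem~\ref{main}}
We first prove (\ref{key}). Let $\mb h=\bb^*-\bb$. Since $|\beta_j|\ge\mbox{sign}(\beta^*_j)\beta_j$ on $S_0$ and $|\beta_j|=|h_j|$ elsewhere,
\[
\|\bb^*_G\|_1-\|\bb_G\|_1\le\nu_G(\mb h)\le B_G(\mb h).
\]
If $\|\mb h_{(G\cup S_0)^c}\|_1\le2B_G(\mb h)$, then $\nu_G(\mb h)\le\sqrt{|S_0|}\,\|\mb Z\mb h\|_2/\varphi_2$. This is trivial for $\nu_G(\mb h)\le0$, and otherwise it is (A~II) applied to $\mb h/\nu_G(\mb h)$. In the opposite case,
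\[
B_G(\mb h)<\|\mb h_{(G\cup S_0)^c}\|_1-B_G(\mb h)=\|\mb h_{S_0^c}\|_1-\|\mb h_{S_0}\|_1\le\|\bb\|_1-\|\bb^*\|_1 .
\]
Either way, (\ref{key}) holds.

Every vertex $\mb y_k$ is within Euclidean distance $r=\|\mb A\be\|_2+\mu$ of $\mb Z\bb^*$. Adding $\mb Z_S^{-1}(\mb y_k-\mb Z\bb^*)$ to the coordinates of $\bb^*$ in $S$ gives a solution of $\mb Z\mb b=\mb y_k$, so $l_k\le\|\bb^*\|_1+\sqrt s\,r/\varphi_1$ by (A~I). By (\ref{feas}), every feasible $\bb$ therefore has $\|\mb Z(\bb^*-\bb)\|_2\le r$ and $\|\bb\|_1-\|\bb^*\|_1\le\sqrt s\,r/\varphi_1$. Now (\ref{key}) gives
\begin{equation}\label{det}
\forall G\in\mathcal G:\qquad\|\bb^*_G\|_1-T_G\le r\,\max\Big\{\frac{\sqrt s}{\varphi_1},\frac{\sqrt{|S_0|}}{\varphi_2}\Big\}.
\end{equation}
Finally, let $t=\min\{\alpha,\gamma\}$. With probability at least $1-\gamma$ we have $r\le4\,q_{1-t}(\|\mb A\be\|_2)$, and then (\ref{quant}) gives $r^2\le20\,\bar s\log(1/t)\,\sigma^2/n$. \hfill$\square$

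\end{document}
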